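# A Sharper PAC Bound for Intersection-Closed Concept Classes and the Optimality of the Closure Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** For intersection-closed classes of VC-dimension $d$, Auer and Ortner [2] obtained a PAC bound of $O\left(\frac1\varepsilon(d\log d+\log\frac1\delta)\right)$ with the closure algorithm. The strongest subsequent result, due to Calafiore [4], bounds the failure probability by the binomial sum $P(\mathrm{Bin}(m,\varepsilon)\le d)$. We show that the last term of this sum can be multiplied by $\frac d{d+1}$, and by $\frac12$ if $d=2$. For $d=2$ this is exact, and for larger $d$ the gain is best possible up to an absolute constant. We then prove that the closure algorithm is optimal in the worst case over these classes. It needs exactly as many examples as the best proper algorithm. For every fixed $d$ and $\delta$, it needs only $1+o(1)$ times as many as the best unrestricted algorithm as $\varepsilon\to0$. Finally, under bounded noise of total rate $\tau$, we replace the usual factor $\log\frac1\varepsilon$ by $\log(2+\frac\tau\varepsilon)$ and show that this factor is necessary.

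## 1 Introduction

A PAC learner receives $m$ random examples labelled by an unknown concept of a known class. With probability at least $1-\delta$ it has to find a hypothesis of error at most $\varepsilon$. For intersection-closed classes the natural learner is the *closure algorithm*, which returns the smallest concept containing the positive examples. Auer and Ortner [2, Theorem 3] showed that it succeeds with $\lceil\max\{\frac{16}\varepsilon d\log d,\frac6\varepsilon\log\frac7\delta\}\rceil$ examples when the VC-dimension is $d\ge10$. Darnstädt [7] removed the factor $\log d$, and the constants were reduced in [13, 3]. The resulting order matches the lower bound of [8], and other algorithms attain it for all VC classes [12].

What remains is the precise number of examples. The finest results can be stated in terms of

$$\Psi_\theta(m,\varepsilon):=\sum_{j=0}^{d-1}\binom mj\varepsilon^j(1-\varepsilon)^{m-j}+\theta\binom md\varepsilon^d(1-\varepsilon)^{m-d}.$$

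Campi and Garatti [5] proved the failure bound $\Psi_0$ for random convex programs in $d$ variables. Recently Calafiore [4] treated LP-type rules that are determined by at most $d$ observations, which include the closure algorithm. He placed their worst failure probability between $\Psi_{\pi_d}$ and $\Psi_1$, where $\pi_d$ is a Turán density (see Section 3). His lower bound concerns a prescribed rule and leaves open whether another learner does better. For arbitrary learners, an asymptotically sharp lower bound on the *expected* error was given in [17].

In Section 3 we improve $\Psi_1$ to $\Psi_{d/(d+1)}$ for the closure algorithm, and we close the gap for $d=2$. The gain is of lower order, as the lower bound forces it to be. In Section 4 we show that every hard instance for the closure algorithm can be turned into a hard instance for all algorithms. This determines the limit of $\varepsilon$ times the optimal sample complexity, exactly for $d\le2$ and within an additive $\frac{11}{d+1}$ in general. Section 5 extends the PAC bound to noisy labels.

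## 2 Preliminaries

### 2.1 Intersection-Closed Concept Classes

We call a nonempty class $\mathcal C\subseteq2^X$ *intersection-closed* if it contains the intersection of each of its nonempty subfamilies. A class closed under finite intersections can be completed in this way without changing its VC-dimension or the closure algorithm [2, Proposition 2]. If $Y$ is contained in a concept, $\mathrm{clos}(Y)$ denotes the smallest such concept. Throughout, $d\ge1$ is an upper bound on the VC-dimension, $[n]=\{1,\dots,n\}$, and logarithms are natural.

**Proposition 1** ([14], see [2, Theorem 1]) *Every finite subset $Y$ of a concept has a subset $S$ with $|S|\le d$ and $\mathrm{clos}(S)=\mathrm{clos}(Y)$.*

### 2.2 Learning

Examples are drawn independently from a distribution $\mathcal P$ on $X$ and labelled by a target $C^*\in\mathcal C$. A hypothesis $h\subseteq X$ has error $\mathrm{er}(h)=\mathcal P(h\triangle C^*)$, and it *fails* if $\mathrm{er}(h)>\varepsilon$. Algorithms may be randomized and may depend on $\mathcal C$ and on $\varepsilon,\delta\in(0,1)$. An algorithm is *proper* if its hypotheses belong to $\mathcal C$. We assume that concepts are measurable and that predictions are jointly measurable in the sample and the test point.

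**Definition 1** *Given $d,\varepsilon,\delta$, let $m_{\rm opt}$ be the least $m$ such that every intersection-closed class of VC-dimension at most $d$ has an algorithm that uses $m$ examples and fails with probability at most $\delta$, for all $\mathcal P$ and $C^*$. Define $m_{\rm prop}$ and $m_{\rm clos}$ in the same way, admitting only proper algorithms and only the closure algorithm, respectively.*

Thus $m_{\rm opt}\le m_{\rm prop}\le m_{\rm clos}$. For $\theta\in[0,1]$, let $m_\theta$ be the least $m$ with $\Psi_\theta(m,\varepsilon)\le\delta$. By the Poisson limit theorem, $\varepsilon m_\theta\to\lambda_\theta$ as $\varepsilon\to0$, where $\lambda_\theta$ is the unique positive solution of

$$e^{-\lambda}\Big(\sum_{j<d}\frac{\lambda^j}{j!}+\theta\frac{\lambda^d}{d!}\Big)=\delta .$$

## 3 A Sharper PAC Bound

Set $\theta_1:=0$, $\theta_2:=\frac12$, and $\theta_d:=\frac d{d+1}$ for $d\ge3$. The easy case $d=1$ is included only for completeness.

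**Theorem 1** *Let $\mathcal C$ be intersection-closed of VC-dimension at most $d$. Given $m$ examples, the closure algorithm fails with probability at most $\Psi_{\theta_d}(m,\varepsilon)$. In particular, $\mathcal C$ is PAC learnable from $m_{\theta_d}$ examples.*

To see how tight this is, consider families of $d$-subsets of $[n]$ that do not contain all $d$-subsets of any $(d+1)$-set. The *Turán density* $\pi_d$ is the limit of their maximum size divided by $\binom nd$. It is known that $\pi_1=0$, $\pi_2=\frac12$, and

$$\pi_d\ge\max\Big\{\frac12,\ 1-\frac{6.239}{d+1}\Big\}\qquad(d\ge2).\tag{1}$$

See [4, Section 1.1] for the first bound and Pikhurko [20, Theorem 1.1] for the second. The following example realizes Calafiore's lower bound [4] by a concept class. A construction of this kind already occurs in Frankl and Pach [9].

*Example 1* Let $G$ be a largest family as above, and let $X=[n]\cup\{*\}$. Take as concepts the set $[n]$, the members of $G$, and all subsets of $[n]$ of size less than $d$. This class is intersection-closed and shatters no $(d+1)$-set.

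Let the target be $[n]$. Spread mass $p>\varepsilon$ uniformly over it and put the rest on $*$. Suppose there are fewer than $d$ positive examples, or exactly $d$ that form a member of $G$. Then the closure has error at least $p(1-d/n)$. Letting $n\to\infty$ and then $p\downarrow\varepsilon$ shows that the supremum of the failure probability is at least $\Psi_{\pi_d}(m,\varepsilon)$.

Hence Theorem 1 is exact for $d\le2$, and the smallest valid coefficient of the last term is $1-\Theta(1/d)$.

### 3.1 Transversals

We first reduce the theorem to a finite counting problem.

**Definition 2** *Let $1\le k\le n$. An $(n,k,d)$-family is a family $\mathcal U$ of subsets of $[n]$, each of size at least $k$, such that every $(d+1)$-set $Z\subseteq[n]$ has an element $z$ for which $Z\setminus\{z\}$ meets the same members of $\mathcal U$ as $Z$. A set is a* transversal *if it meets all members of $\mathcal U$. We write $\nu_m(\mathcal U)$ for the fraction of the $m$-subsets of $[n]$ that are not transversals.*

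In the language of [9], no $d+1$ members of $\mathcal U$ are disjointly representable. We call an element $z$ as in the definition *redundant*. Every set with more than $d$ elements has a redundant element. So every set has a subset of size at most $d$ that meets the same members.

**Lemma 1** *The failure probability of the closure algorithm on $m$ examples is at most $\liminf_{n\to\infty}\max_{\mathcal U}\nu_m(\mathcal U)$, where $\mathcal U$ ranges over the $(n,\lfloor\varepsilon n\rfloor+1,d)$-families.*

*Proof* Extend the sample to an independent sequence $x_1,x_2,\dots$. For an $m$-set $S\subseteq[n]$, let $h_S\subseteq C^*$ be the hypothesis computed from the examples indexed by $S$. Put

$$U_S:=\{i\le n: x_i\in C^*\setminus h_S\},$$

and let $\mathcal U_n$ consist of the sets $U_S$ of size greater than $\varepsilon n$.

Suppose a $(d+1)$-set $Z$ has no redundant element. Then for each $z\in Z$ some $U_S$ meets $Z$ exactly in $z$. So the points $x_z$ are distinct and lie in $C^*$, and each is omitted by a concept containing all the others. These concepts, their intersections and $C^*$ shatter $d+1$ points, which is impossible. Hence $\mathcal U_n$ is an $(n,\lfloor\varepsilon n\rfloor+1,d)$-family.

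The set $U_{[m]}$ is disjoint from $[m]$. By symmetry of the examples,

$$P(|U_{[m]}|>\varepsilon n)\le P([m]\text{ is not a transversal of }\mathcal U_n)=E\,\nu_m(\mathcal U_n).$$

Since $|U_{[m]}|/n\to\mathrm{er}(h_{[m]})$ almost surely, Fatou's lemma gives the claim. $\square$

### 3.2 Proof of Theorem 1

We count transversals by exterior algebra, in the manner of Kalai [16] and Alon and Kalai [1]. The improvement over $\Psi_1$ comes from parts (b) and (c) of the next lemma.

Fix an $(n,k,d)$-family $\mathcal U$. Choose $v_1,\dots,v_n\in V:=\mathbb R^k$ in general position, meaning that any $k$ of them form a basis. For $T\subseteq[n]$, let $v_T$ be the exterior product of the $v_i$, $i\in T$, in increasing order. Put

$$I_j:=\mathrm{span}\{v_T: T\text{ is a transversal of size }j\}\subseteq\Lambda^jV .$$

**Lemma 2**

(a) *$I_j=\Lambda^jV$ for all $j>d$.*

(b) *$\dim I_d\ge\frac1k\binom k{d+1}$.*

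(c) *If $d=1$ then $I_1=V$. If $d=2$ then $\dim I_2\ge\lfloor k^2/4\rfloor$.*

*Proof* (a) Suppose a nonzero linear form $\omega$ on $\Lambda^jV$ vanishes on $I_j$. Among the $j$-sets $Z$ with $\omega(v_Z)\ne0$, choose one meeting the largest number of members of $\mathcal U$. It is not a transversal, so it misses some $U\in\mathcal U$. Let $z\in Z$ be redundant.

The form $v\mapsto\omega(v_{Z\setminus\{z\}}\wedge v)$ is nonzero, and the vectors indexed by $U$ span $V$. So it is nonzero at some $v_y$ with $y\in U$. But $(Z\setminus\{z\})\cup\{y\}$ meets more members than $Z$, contradicting the choice of $Z$.

(b) Each transversal of size $d+1$ contains one of size $d$. By (a), the multiplication map $I_d\otimes V\to\Lambda^{d+1}V$ is therefore onto. Comparing dimensions gives (b).

(c) If $\mathcal U$ is empty, every set is a transversal and both claims hold. Assume it is not. For $d=1$ the members of $\mathcal U$ are nested, since two incomparable members yield a pair without a redundant element. Each element of the smallest member is then a transversal by itself, so $I_1=V$.

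For $d=2$ we use induction on $k$, the case $k=1$ being trivial. Let $k\ge2$. We claim that there is an index $b$ such that $\{b,y\}$ is a transversal for at least $\lfloor k/2\rfloor$ indices $y\ne b$.

Take a maximal non-transversal $S$, a member $U$ that it misses, and a set $A\subseteq S$ with $|A|\le2$ that meets the same members as $S$. For each $y\in U$, the set $A\cup\{y\}$ is a transversal. It contains a transversal of size at most two, which must contain $y$. If $A\ne\emptyset$, the pigeonhole principle gives a suitable $b\in A$. If $A=\emptyset$, any $b$ will do, as $k-1\ge\lfloor k/2\rfloor$. This proves the claim.

By general position, $\lfloor k/2\rfloor$ of these products $v_b\wedge v_y$ are linearly independent. They lie in $I_2$ and in the kernel of the map $\Lambda^2V\to\Lambda^2(V/\mathbb Rv_b)$.

The sets $U\setminus\{b\}$, $U\in\mathcal U$, form an $(n-1,k-1,2)$-family on $[n]\setminus\{b\}$, and its transversals are transversals of $\mathcal U$. The remaining vectors are in general position in $V/\mathbb Rv_b$. By induction, the image of $I_2$ has dimension at least $\lfloor(k-1)^2/4\rfloor$. Adding $\lfloor k/2\rfloor$ gives $\lfloor k^2/4\rfloor$. $\square$

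**Lemma 3** *The number of transversals of size $m$ is at least $\sum_{j=0}^m\binom{n-k}{m-j}\dim I_j$.*

*Proof* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Let $J_j\subseteq\Lambda^j\mathbb R^n$ be spanned by the products $e_T$ over the transversals $T$ of size $j$. We have to bound $\dim J_m$. Supersets of transversals are transversals, so $J_j\wedge\Lambda^{m-j}\mathbb R^n\subseteq J_m$.

Let $K$ be the kernel of the map $e_i\mapsto v_i$, and use this map to identify a complement of $K$ with $V$. Then $\dim K=n-k$ and

$$\Lambda^m\mathbb R^n=\bigoplus_r\Lambda^{m-r}V\otimes\Lambda^rK .$$

For each $j$, choose elements $a\in J_j$ whose images $\bar a$ form a basis of $I_j$, and let $w$ run through a basis of $\Lambda^{m-j}K$. The product $a\wedge w$ lies in $J_m$. Its components with $r<m-j$ vanish, and its component with $r=m-j$ is $\bar a\otimes w$.

In a nontrivial linear relation among all these products, the largest occurring $j$ would therefore give a nontrivial relation among the tensors $\bar a\otimes w$. There is none, so the products are independent. $\square$

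*Proof of Theorem 1.* By Lemma 2(a), Lemma 3 and Vandermonde's identity,

$$\binom nm\nu_m(\mathcal U)\le\sum_{j<d}\binom kj\binom{n-k}{m-j}+\Big(\binom kd-\dim I_d\Big)\binom{n-k}{m-d}.$$

By Lemma 2(b) and (c), $\binom kd-\dim I_d\le(\theta_d+o(1))\binom kd$ as $k\to\infty$, uniformly in $\mathcal U$. For $k=\lfloor\varepsilon n\rfloor+1$ and $n\to\infty$, the quotient $\binom kj\binom{n-k}{m-j}/\binom nm$ tends to $\binom mj\varepsilon^j(1-\varepsilon)^{m-j}$. Now apply Lemma 1. $\square$

## 4 Optimality of the Closure Algorithm

Example 1 is no obstacle to other algorithms, which can simply guess the target $[n]$. We now show that the target can always be hidden without raising the VC-dimension.

**Theorem 2**

(a) *For all $d,\varepsilon,\delta$ one has $m_{\rm prop}=m_{\rm clos}$.*

(b) *For all $d$ and $\delta$, the quantities $\varepsilon\,m_{\rm opt}$ and $\varepsilon\,m_{\rm clos}$ converge to the same limit as $\varepsilon\to0$.*

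**Corollary 1** *One has*

$$m_{\pi_d}\le m_{\rm prop}\le m_{\theta_d}\qquad\text{and}\qquad\lambda_{\pi_d}\le\lim_{\varepsilon\to0}\varepsilon\,m_{\rm opt}\le\lambda_{\theta_d}.$$

*For $d\le2$ the lower and upper bounds coincide. For $d\ge3$ they differ by at most $\lceil\frac{11}{(d+1)\varepsilon}\rceil$ and $\frac{11}{d+1}$, respectively.*

*Proof* The inequalities follow from Theorems 1 and 2 and Example 1. Let $d\ge3$ and $r=\lceil\frac{11}{(d+1)\varepsilon}\rceil$. By (1), $\theta_d/\pi_d\le1+\frac{11}{d+1}$, so $\theta_d(1-\varepsilon)^r\le\pi_d$. Conditioning on the number of successes among the first $m$ of $m+r$ trials gives $\Psi_{\theta_d}(m+r,\varepsilon)\le\Psi_{\pi_d}(m,\varepsilon)$. Hence $m_{\theta_d}\le m_{\pi_d}+r$. Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ gives the last claim. $\square$

*Example 2* For $d=2$ the optimal sample complexity over all algorithms is $(\lambda+o(1))/\varepsilon$, where

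$$e^{-\lambda}(1+\lambda/2)^2=\delta.$$

For $\delta=0.05$ this gives $\lambda\approx5.69$, whereas $\Psi_1$ gives $6.30$.

### 4.1 Hiding the Target

The construction borrows the secret sharing scheme of Ito, Saito and Nishizeki [15]. Let $\mathcal U$ be a nonempty $(n,k,d)$-family and $q$ a positive integer. For $\sigma=(\sigma_U)\in[q]^{\mathcal U}$ and $i\in[n]$ put

$$x_i(\sigma):=\big(i,(\sigma_U)_{U\ni i}\big),\qquad C_\sigma:=\{x_1(\sigma),\dots,x_n(\sigma)\}.$$

Let $X$ consist of all points $x_i(\sigma)$ and one further point $*$. Let $\mathcal C_{\mathcal U,q}$ consist of all intersections of one or more sets $C_\sigma$.

**Lemma 4**

(a) *The intersection-closed class $\mathcal C_{\mathcal U,q}$ has VC-dimension at most $d$.*

(b) *Let $\sigma$ be uniformly random and let $S$ be a non-transversal. If $h\subseteq X$ is computed from $(x_i(\sigma))_{i\in S}$ and independent randomness, then for all $r>0$*

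$$P\big(|h|\le r\text{ and }|C_\sigma\setminus h|<k\big)\le r/q .$$

*Proof* (a) A shattered set lies in some $C_\sigma$, so it has the form $\{x_i(\sigma):i\in Z\}$. For each $z\in Z$, some $C_{\sigma'}$ omits $x_z(\sigma)$ and contains the other points. Thus $\sigma_U\ne\sigma'_U$ for some $U\ni z$, and this $U$ contains no other element of $Z$. So $Z$ has no redundant element, and $|Z|\le d$.

(b) Let $U\in\mathcal U$ be disjoint from $S$. Then $\sigma_U$ is independent of $h$. If $|C_\sigma\setminus h|<k$, then $h$ contains $x_i(\sigma)$ for some $i\in U$. In that case $\sigma_U$ is one of the at most $|h|$ values that occur as the $U$-coordinate of a point of $h$. $\square$

### 4.2 Proof of Theorem 2

For an $(n,k,d)$-family $\mathcal U$, let $R_\lambda\subseteq[n]$ omit each index independently with probability $e^{-\lambda/k}$. Let $f_{\mathcal U}(\lambda)$ be the probability that $R_\lambda$ is not a transversal. Let $\varphi(\lambda)$ be the supremum of $f_{\mathcal U}(\lambda)$ over all $n$, $k$ and $\mathcal U$, and put

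$$\lambda^*:=\inf\{\lambda>0:\varphi(\lambda)\le\delta\}\in[0,\infty].$$

**Lemma 5** *If $\lambda>\lambda^*$, then $\varphi(\lambda)<\delta$.*

*Proof* We recall a standard inequality (cf. [11, Chapter 2]). Fix a family of subsets of $[n]$ that is closed under taking subsets. Let $g(p)$ be its probability when each index is omitted independently with probability $p$. Then $g(p^\gamma)\le g(p)^\gamma$ for $\gamma\ge1$.

Indeed, let $a\le b$ be the conditional probabilities, at parameter $p$, given that the index $n$ is present and omitted, respectively. By induction on $n$,

$$g(p^\gamma)\le(1-p^\gamma)a^\gamma+p^\gamma b^\gamma\le\big((1-p)a+pb\big)^\gamma .$$

The last inequality is an equality at $b=a$, and its right side grows at least as fast in $b$ as its left side.

It follows that $\varphi(\gamma\lambda_0)\le\varphi(\lambda_0)^\gamma$ for all $\lambda_0>0$. Choose $\lambda_0<\lambda$ with $\varphi(\lambda_0)\le\delta$ and take $\gamma=\lambda/\lambda_0$. $\square$

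*Proof of Theorem 2.* (a) Suppose that on some instance the closure algorithm fails with probability greater than $\delta$, given $m$ examples. By Lemma 1 there is an $(n,k,d)$-family $\mathcal U$ with $k>\varepsilon n$ and $\nu_m(\mathcal U)>\delta$.

In $\mathcal C_{\mathcal U,q}$ choose a uniformly random target $C_\sigma$, and let $\mathcal P$ be uniform on it. The set $S$ of sampled indices is independent of $\sigma$. It can be extended to a uniformly random $m$-set, so it is a non-transversal with probability at least $\nu_m(\mathcal U)$.

A proper hypothesis has at most $n$ points, and it fails if it misses $k$ points of the target. By Lemma 4, every proper algorithm fails with probability at least $(1-n/q)\nu_m(\mathcal U)$ on average over $\sigma$. For large $q$ this exceeds $\delta$. Hence $m_{\rm prop}\ge m_{\rm clos}$.

(b) We first show that $\limsup\varepsilon m_{\rm clos}\le\lambda^*$. Let $\lambda^*<\lambda<\lambda'$ and $m=\lceil\lambda'/\varepsilon\rceil$. Consider an $(n,k,d)$-family with $n\ge m$ and $k>\varepsilon n$. The mean and variance of $|R_\lambda|$ are at most $\lambda/\varepsilon$. We can couple $R_\lambda$ with a uniformly random $m$-set that contains it whenever $|R_\lambda|\le m$. By Chebyshev's inequality,

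$$\nu_m(\mathcal U)\le\varphi(\lambda)+P(|R_\lambda|>m)\le\varphi(\lambda)+\frac{\lambda\varepsilon}{(\lambda'-\lambda)^2}.$$

By Lemma 5 this is at most $\delta$ for small $\varepsilon$. Lemma 1 then gives $m_{\rm clos}\le m$, and we let $\lambda'\downarrow\lambda^*$.

It remains to show that $\liminf\varepsilon m_{\rm opt}\ge\lambda^*$. Let $0<\lambda<\lambda^*$. Fix an $(n,k,d)$-family $\mathcal U$ with $f_{\mathcal U}(\lambda)>\delta$, and then fix $q$ so large that

$$f_{\mathcal U}(\lambda)-\frac{n+\sqrt q}q-\frac{\lambda n}{\sqrt q}>\delta.\tag{2}$$

Choose a uniformly random target $C_\sigma$ in $\mathcal C_{\mathcal U,q}$. Since $X$ is finite, the following mutually exclusive alternatives define a distribution for all small $\varepsilon$.

- For each $i\in[n]$, with probability $\varepsilon/k$, draw the index $i$ and output $x_i(\sigma)$.
- For each $x\in X$, with probability $\varepsilon/\sqrt q$, output $x$. We call such an example a *decoy*.
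- Otherwise output $*$.

Every point has mass at least $\varepsilon/\sqrt q$, and every point of $C_\sigma$ has mass greater than $\varepsilon/k$. Therefore

$$\mathrm{er}(h)\le\varepsilon\quad\text{implies}\quad|h|\le n+\sqrt q\ \text{ and }\ |C_\sigma\setminus h|<k.\tag{3}$$

Consider any algorithm using $m\le\lambda/\varepsilon$ examples, extended arbitrarily to inconsistent samples. Let $h$ be its output. Let $h'$ be its output, with the same internal randomness, when all decoys are labelled negative. These differ only if a decoy lies in $C_\sigma$, which has probability at most $\lambda n/\sqrt q$.

The sequence of chosen alternatives is independent of $\sigma$. Given this sequence, $h'$ depends on $\sigma$ only through $(x_i(\sigma))_{i\in S}$, where $S$ is the set of drawn indices. By (3) and Lemma 4,

$$P(\mathrm{er}(h)>\varepsilon)\ge P(S\text{ is not a transversal})-\frac{n+\sqrt q}q-\frac{\lambda n}{\sqrt q}.$$

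The first term on the right is smallest for $m=\lfloor\lambda/\varepsilon\rfloor$. For this $m$, the numbers of draws of the $n$ indices converge as $\varepsilon\to0$ to independent Poisson variables of mean $\lambda/k$. So the term tends to $f_{\mathcal U}(\lambda)$.

By (2), for all small $\varepsilon$ every such algorithm fails with probability greater than $\delta$ for some $\sigma$. Hence $m_{\rm opt}>\lambda/\varepsilon$. Since $m_{\rm opt}\le m_{\rm clos}$, both limits equal $\lambda^*$, which is finite by Theorem 1. $\square$

## 5 A PAC Bound in the Presence of Noise

Now let the examples $(x,y)$ come from an arbitrary distribution on $X\times\{0,1\}$ with marginal $\mathcal P$, and let $\mathrm{er}(h):=P(\mathbf 1_h(x)\ne y)$. The closure algorithm extends as follows. Choose any concept with the fewest training errors, and return the closure $h$ of the positive examples it contains. Then $h$ also has the fewest training errors. Without noise this is the original algorithm.

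**Theorem 3** *There is an absolute constant $c$ with the following property. Let $\mathcal C$ be intersection-closed of VC-dimension at most $d$, and let $C^*\in\mathcal C$ have error at most $\tau$. Suppose that $B\ge1$ and that every $C\in\mathcal C$ with $\mathrm{er}(C)>\mathrm{er}(C^*)+\varepsilon$ satisfies*

$$\mathcal P(C\triangle C^*)\le B\,(\mathrm{er}(C)-\mathrm{er}(C^*)).\tag{4}$$

*Then $\mathrm{er}(h)\le\mathrm{er}(C^*)+\varepsilon$ with probability at least $1-\delta$, provided that*

$$m\ge c\,\frac B\varepsilon\Big(d\log\Big(2+\frac\tau{B\varepsilon}\Big)+\log\frac1\delta\Big).$$

*Remark 1* If the labels of $C^*$ are flipped with probabilities $\eta(x)\le\eta<\frac12$, then (4) holds with $B=1/(1-2\eta)$. The general bound of Massart and Nédélec [18] for this case has $1$ in place of $\tau$. For $\tau=0$ and $B=1$, Theorem 3 is the bound of [7]. Condition (4) always holds with $B=1+2\tau/\varepsilon$, which gives the order obtained for all VC classes in [19]. The new content is the dependence on $\tau$ between these two extremes.

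### 5.1 Proof of Theorem 3

We use two known sampling estimates [6, 10]. Repeated points of a list are counted separately.

**Lemma 6** *Let $Y$ be a finite list of points, and let $R$ contain each entry independently with probability $p>0$.*

(a) *If $Y$ lies in a concept, then $E|Y\setminus\mathrm{clos}(R)|\le d/p$.*

(b) *For $\ell>0$, there are at most $(e(1+\ell/d))^d$ sets $C\cap Y$ with $C\in\mathcal C$ and $|Y\setminus C|\le\ell$.*

*Proof* (a) By Proposition 1, at most $d$ entries $y\in R$ satisfy $y\notin\mathrm{clos}(R\setminus\{y\})$. Their expected number is $p\sum_yP(y\notin\mathrm{clos}(R\setminus\{y\}))\ge p\,E|Y\setminus\mathrm{clos}(R)|$.

(b) For each such set $C\cap Y$, choose a subset $S$ as in Proposition 1. The event $S\subseteq R\subseteq C$ implies $\mathrm{clos}(R)\cap Y=C\cap Y$, so these events are disjoint. Each has probability at least $p^d(1-p)^\ell$. Take $p=d/(d+\ell)$. $\square$

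As in [2], we double the sample. Fix $2m$ examples arranged in $m$ pairs. Independent fair coins select one *training* example from each pair, and the others are *test* examples. In the rest of this subsection, $|E|$ counts the examples that lie in $E$.

Let $W$ be the list of all positive examples, and let $M$ be the number of examples misclassified by $C^*$. Let $\Delta(E)$ be the number of training examples in $E$ minus the number of test examples in $E$. Divide the examples into four cells according to label and membership in $C^*$, and put

$$\|E\|:=\sum_{\text{cells }Q}|\Delta(E\cap Q)|.$$

For fixed $E$, this is the maximum of 16 sums $\sum_ia_i\xi_i$, where the $\xi_i$ are independent random signs and $\sum_ia_i^2\le2|E|$. Hoeffding's inequality gives

$$P\big(\|E\|>2\sqrt{u|E|}\big)\le16e^{-u}\qquad(u>0).\tag{5}$$

The next lemma applies the classical chaining method to concepts that approximate $h$ from inside.

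**Lemma 7** *Let $s>0$, $t\ge1$ and $L:=d\log(e+M/s)+t$, and suppose $L\le s$. Then*

$$P\big(|h\triangle C^*|\le s\text{ and }\|h\triangle C^*\|>1000\sqrt{sL}\big)\le e^{-t}.$$

*Proof* Let $p_j:=\min\{1,4^jL/s\}$ for $j\ge0$, and let $J$ be the first index with $p_J=1$. Give each example in $W$ an independent uniform mark in $[0,1]$. Let $R_j$ consist of those with mark at most $p_j$. The concepts $D_j:=\mathrm{clos}(h\cap R_j)$ satisfy $D_0\subseteq\dots\subseteq D_J=h$.

Fix the coins and $h$, and suppose $|h\triangle C^*|\le s$. Then $|W\setminus h|\le M+s$. Apply Lemma 6(a), and Markov's inequality with factor $2^{j+3}$, noting that $L\ge d$. With probability at least $\frac12$ over the marks, all $j\le J$ satisfy

$$|(W\cap h)\setminus D_j|\le8s2^{-j},\qquad|R_j\setminus h|\le\ell_j:=8^{j+1}L(1+M/s).\tag{6}$$

(For $j=J$ the first set is empty.)

Let $\mathcal N_j$ consist of the concepts $\mathrm{clos}(C\cap R_j)$ with $C\in\mathcal C$ and $|R_j\setminus C|\le\ell_j$. These families depend on the marks but not on the coins. By Lemma 6(b),

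$$\log|\mathcal N_j|\le d\Big(1+\log\frac Ld\Big)+d(j+1)\log8+d\log\Big(2+\frac Ms\Big)\le5(j+1)L .$$

Let $\mathcal E_0$ consist of the sets $D\triangle C^*$ with $D\in\mathcal N_0$. For $j\ge1$, let $\mathcal E_j$ consist of the sets $D\setminus D'$ with $D\in\mathcal N_j$ and $D'\in\mathcal N_{j-1}$. By (5), the inequalities

$$\|E\|\le8\sqrt{(j+1)L|E|}\qquad(0\le j\le J,\ E\in\mathcal E_j)\tag{7}$$

all hold, except with probability at most $\sum_{j\ge0}16e^{-6(j+1)L}\le\frac12e^{-t}$.

We show that $|h\triangle C^*|\le s$, (6) and (7) together imply $\|h\triangle C^*\|\le1000\sqrt{sL}$. Then, conditionally on the event in the lemma, (7) fails with probability at least $\frac12$, and the lemma follows.

By (6), $D_j\in\mathcal N_j$, so $A_j:=D_j\setminus D_{j-1}\in\mathcal E_j$ for $1\le j\le J$. The concept $h$ makes no more training errors than $D_{j-1}\subseteq h$. Hence $h\setminus D_{j-1}$ contains no more negative than positive training examples. By (6), $A_j$ contains at most $32s2^{-j}$ training examples, and therefore

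$$|A_j|\le64s2^{-j}+\|A_j\|.$$

Insert this into (7) and solve the quadratic inequality. Since $4^{j-1}L<s$, we obtain

$$\|A_j\|\le64\sqrt{(j+1)2^{-j}sL}+64(j+1)L\le\Big(64\sqrt{(j+1)2^{-j}}+128(j+1)2^{-j}\Big)\sqrt{sL}.$$

As $\sum_{j\ge1}\sqrt{(j+1)2^{-j}}<5$ and $\sum_{j\ge1}(j+1)2^{-j}=3$, it follows that $\sum_j\|A_j\|\le704\sqrt{sL}$. Consequently $|D_0\triangle C^*|\le s+\sum_j|A_j|\le769s$, and (7) gives $\|D_0\triangle C^*\|\le222\sqrt{sL}$.

On each cell, $\mathbf 1_{h\triangle C^*}=\mathbf 1_{D_0\triangle C^*}\pm\sum_j\mathbf 1_{A_j}$. Thus $\|h\triangle C^*\|\le926\sqrt{sL}$. $\square$

*Proof of Theorem 3.* Draw the $2m$ examples independently. Since $Ee^M\le e^{4m\tau}$, we have $M\le4m\tau+\log\frac4\delta$ except with probability $\delta/4$. Fix examples with this property.

For $i\ge0$ put $s_i:=2^iBm\varepsilon$ and $t_i:=\log\frac8\delta+i$, and let $L_i$ be the corresponding value of $L$. Take $c=5\cdot10^{10}$. Then $M/s_0\le1+\frac{4\tau}{B\varepsilon}$, whence

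$$L_0\le5\Big(d\log\Big(2+\frac\tau{B\varepsilon}\Big)+\log\frac1\delta\Big),\qquad L_i\le2^iL_0\le\frac{s_i}{10^{10}B^2}.$$

Apply Lemma 7 for every $i$, noting that $\sum_ie^{-t_i}\le\delta/4$. Let $s:=\max\{s_0,|h\triangle C^*|\}$ and use the first $i$ with $s_i\ge s$, for which $s_i\le2s$. Altogether, with probability at least $1-\delta/2$,

$$\|h\triangle C^*\|\le\frac s{50B}.\tag{8}$$

Now condition instead on the training sample and on $h$, and suppose $\alpha:=\mathrm{er}(h)-\mathrm{er}(C^*)>\varepsilon$. On a test example, the loss of $h$ minus the loss of $C^*$ has mean $\alpha$. By (4), its second moment is $\mathcal P(h\triangle C^*)\le B\alpha$. Since $m\alpha\ge16B$, the inequalities of Chebyshev and Markov show that with probability at least $\frac12$ both of the following hold:

- $h$ makes at least $m\alpha/2$ more test errors than $C^*$;
- at most $4Bm\alpha$ test examples lie in $h\triangle C^*$.

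As $h$ makes no more training errors than $C^*$, the first gives $\|h\triangle C^*\|\ge m\alpha/2$. If (8) held, the second would give $s\le8Bm\alpha+s/50$. Then $s\le9Bm\alpha$ and $\|h\triangle C^*\|\le\frac9{50}m\alpha$, a contradiction. Hence $\frac12P(\alpha>\varepsilon)\le\delta/2$. $\square$

### 5.2 The Logarithmic Factor Is Necessary

We rescale a standard lower bound construction (cf. [18]).

**Proposition 2** *Let $B\ge2$, $\tau\le\frac12$, $\delta\le\frac12$ and $N:=\lfloor\frac\tau{2B\varepsilon}\rfloor\ge256$. For some intersection-closed class of VC-dimension $d$, every algorithm needs at least $\frac{Bd\log N}{128\varepsilon}$ examples to meet the guarantee of Theorem 3.*

*Proof* Let $X=([d]\times[N])\cup\{*\}$. The concepts are the subsets of the grid with at most one point in each of its $d$ rows. Give each grid point mass $4B\varepsilon/d$, and put the rest on $*$. Choose $C^*$ uniformly among the $N^d$ concepts of size $d$. Flip the labels on the grid with probability $\frac12(1-\frac1B)$. Then $\mathrm{er}(C^*)\le\tau$ and (4) holds.

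A successful hypothesis differs from $C^*$ in at most $d/4$ grid points. So a fixed hypothesis succeeds for at most a fraction $2^dN^{-3d/4}\le N^{-d/2}$ of the targets.

The mutual information between $C^*$ and the sample is at most the Kullback–Leibler divergence from the sample distribution with empty target. This divergence is $4m\varepsilon\log\frac{B+1}{B-1}\le16m\varepsilon/B$. By Fano's inequality, success with probability $\frac12$ requires

$$\frac{16m\varepsilon}B\ge\frac d4\log N-\log2\ge\frac d8\log N.\qquad\square$$

## 6 Final Remarks

For $d\ge3$ we have not determined the best coefficient in Theorem 1. It lies between $\pi_d$ and $\frac d{d+1}$. Lowering it to $1-a/d$, for some constant $a>1$ and all large $d$, would answer in the negative the question from [20] of whether $1-\pi_d=(1+o(1))/d$.

Theorem 2(b) is asymptotic, and its proof requires $\varepsilon$ to be very small in terms of $d$ and $\delta$. It remains open how many examples an improper algorithm can save at a given $\varepsilon$.
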